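\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal{R}}
\newcommand{\GNS}{G_{\mathrm{NS}}}

\begin{document}

\title{The four regimes of the Andreev conductance distribution from a single formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the large deviation law for the Andreev conductance of a time-reversal symmetric metal-superconductor junction whose transmission eigenvalues follow the Jacobi orthogonal ensemble. As found by Damle, Majumdar, Tripathi and Vivo, the rate function describes a Gaussian centre, two unequal power-law tails and an intermediate regime, joined at three weakly non-analytic points. No integral equation is solved. One formula, checked once, gives the three phases in which the Coulomb gas has a gap, and linear interpolation gives the Gaussian phase. The proof also corrects the original description of the intermediate phase: it ends at a conductance per channel of $1.7198$, not $1.6494$.
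\end{abstract}

\maketitle

\textit{Introduction} - The conductance of a chaotic mesoscopic sample is a sum over strongly correlated transmission eigenvalues, and its rare fluctuations can be studied by treating them as a Coulomb gas \cite{Dyson,VMB}. For a time-reversal symmetric junction with $N$ channels between a metal and a superconductor, the standard model \cite{Beenakker} is
\begin{equation}
\GNS=2\sum_{n=1}^N\Big(\frac{T_n}{2-T_n}\Big)^2,\qquad
\mathcal P_{\mathbf T}(\{T_n\})\propto\prod_{n<m}|T_n-T_m|\prod_nT_n^{-1/2},\qquad T_n\in[0,1].
\label{model}
\end{equation}

Damle, Majumdar, Tripathi and Vivo \cite{DMTV} discovered that the density $\mathcal P(\GNS,N)$ has four regimes at large $N$. They solve a singular integral equation by Tricomi's formula in three regimes and by a Riemann--Hilbert ansatz in the remaining one. They fix the constants separately in each case and insert the four solutions into the action. A thermodynamic identity \cite{CFV,GT} is now known to replace this last step, but it still needs the four solutions as input.

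In this Letter we replace the four solutions by one. Its constants are explicit functions of the two ends of the gap in the gas, and it is verified by Cauchy's formula. A single identity for its derivative then locates the intermediate phase, orders the phases, and shows that the transitions are weak. The result is the following.

\medskip
\noindent\textbf{Theorem.} \emph{In the model \eqref{model}, for every fixed $g\in(0,2)$,
\begin{equation}
\lim_{N\to\infty}N^{-2}\ln\mathcal P(Ng,N)=-\R(g),\qquad
\R(g)=-\frac12\int_{\bar g}^{g}c(g')\,dg',\qquad \bar g=2-\sqrt2,
\label{main}
\end{equation}
where $c(g)$ is given by \eqref{c}, \eqref{rho} and \eqref{full} along the path I--IV described below. The function $\R$ is twice continuously differentiable. It is real analytic except at exactly three points,
\[
g_1=2-\frac{19}{8\sqrt2}\simeq0.3206,\qquad
g_2=\frac{968-499\sqrt2+102\sqrt{17}}{484}\simeq1.4109,\qquad
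g_3\simeq1.7198,
\]
the last being defined by \eqref{g3}. In the four successive regimes the equilibrium density of the gas is supported on $[0,a]$, on $[0,1]$, on $[0,a]\cup[b,1]$ and on $[b,1]$. Moreover
\begin{equation}
\R(g)=\begin{cases}
-\frac14\ln g+O(1), & g\to0,\\[2pt]
\frac89(g-\bar g)^2, & g_1\le g\le g_2,\\[2pt]
-\frac12\ln(2-g)+O(1), & g\to2.
\end{cases}
\label{regimes}
\end{equation}}

In the logarithmic sense of \eqref{main}, the three lines of \eqref{regimes} are the tail $g^{N^2/4}$, the Gaussian law of variance $9/16$ for $\GNS$, and the tail $(2-g)^{N^2/2}$. The theorem is the result of \cite{DMTV} with one necessary change. The two-interval density given there does not minimize the action, and the value $g_3=1.64939\ldots$ deduced from it is incorrect. We explain this after the proof.

Several ingredients are borrowed. The Coulomb gas formulation and the three one-interval densities are those of \cite{DMTV}, and the algebraic form of the resolvent goes back to \cite{BIPZ}. The passage to large $N$ adapts the truncation and quantile arguments of \cite{BAG} to a density. The test for a minimizer is classical \cite{ST}, as is the equality of chemical potentials on different intervals \cite{JD}. Differentiating an equilibrium measure in a parameter is an idea of \cite{BR,MOR}. All the steps we need are proved below.

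\bigskip
\textit{The Coulomb gas problem} - Put $x_n=T_n/(2-T_n)$ and order these points. Then $\mathcal P(Ng,N)=Z_N(g)/Z_N$, where
\[
Z_N(g)=\int_{0<x_1<\dots<x_N<1}\delta\Big(Ng-2\sum_nx_n^2\Big)\,W(x)\prod_n\frac{dx_n}{\sqrt{x_n(1+x_n)}},\qquad
W(x)=\frac{\prod_{i<j}(x_j-x_i)}{\prod_n(1+x_n)^N},
\]
and $Z_N$ is the same integral without the delta function. For a measure $\nu$ on $[0,1]$ write
\[
I(\nu)=-\iint\ln|x-y|\,d\nu(x)\,d\nu(y),\qquad
S[\nu]=\int\ln(1+x)\,d\nu+\tfrac12I(\nu),\qquad
g[\nu]=2\int x^2\,d\nu .
\]
In the next section we exhibit a density $\rho_g\in L^{3/2}[0,1]$ that minimizes $S$ among probability measures with $g[\nu]=g$, and find that $\rho_{\bar g}$ is the unconstrained minimizer. Granting this, we show that
\begin{equation}
N^{-2}\ln Z_N(g)\to-S[\rho_g].
\label{limit}
\end{equation}

For the upper bound, integrate the delta function over $x_N\ge\sqrt{g/2}$. This gives $Z_N(g)\le e^{O(N)}\max W$, the maximum being taken under the constraint. Along any subsequence, the empirical measures of the maximizers have a weak limit point $\nu$, with $g[\nu]=g$. In $\ln W$, replace $\ln|x-y|$ by the larger continuous kernel $\max(\ln|x-y|,-L)$. Including the diagonal terms costs $O(NL)$. Letting $N\to\infty$ and then $L\to\infty$ bounds the upper limit of $N^{-2}\ln\max W$ by $-S[\nu]\le-S[\rho_g]$.

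For the lower bound, let $0=y_1<\dots<y_N=1$ cut $[0,1]$ into intervals of equal $\rho_g$-mass. For $i<j$ we have $|x-x'|\le y_j-y_i$ on $[y_i,y_{i+1}]\times[y_{j-1},y_j]$. These rectangles tile the triangle $x\le x'$ together with a set of $\rho_g\otimes\rho_g$-mass $O(1/N)$. As $\ln|x-x'|$ is integrable, $\ln W(y)\ge-N^2S[\rho_g]-o(N^2)$. Now fix a small $\epsilon>0$ and keep only the configurations
\[
x_n=(1-\epsilon)y_n+s+t_n,\qquad 0=t_1<t_2<\dots<t_N<\epsilon/N,\qquad 0<s<\epsilon-\epsilon/N .
\]
The Jacobian is $1$. Since $x_j-x_i\ge(1-\epsilon)(y_j-y_i)$ and $|x_n-y_n|\le\epsilon$, we have $\ln W(x)\ge\ln W(y)-O(\epsilon)N^2$. At the two ends of the range of $s$, the quantity $2N^{-1}\sum x_n^2$ tends, uniformly in $t$, to
\[
(1-\epsilon)^2g<g\qquad\text{and}\qquad 2\int\big(x+\epsilon(1-x)\big)^2\rho_g\,dx>g .
\]
Its $s$-derivative is at most $4$, so for large $N$ the $s$-integral of the delta function is at least $1/(4N)$. The $t_n$ fill a volume $(\epsilon/N)^{N-1}/(N-1)!=e^{-o(N^2)}$, and the remaining weight is at least $2^{-N/2}$. Letting $N\to\infty$ and then $\epsilon\to0$ proves \eqref{limit}.

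The same bounds without the constraint give $N^{-2}\ln Z_N\to-S[\rho_{\bar g}]$. Hence the limit in \eqref{main} exists, with
\[
\R(g)=S[\rho_g]-S[\rho_{\bar g}].
\]

To recognize a minimizer, attach to a density $\rho\in L^{3/2}$ and a real number $c$ the continuous function
\[
U(x)=\ln(1+x)+cx^2-\int\ln|x-y|\,\rho(y)\,dy .
\]
Call $(\rho,c)$ an \emph{equilibrium} if $\rho$ is a probability density and $U=\min_{[0,1]}U$ on its support. Expanding the quadratic functional $S$ gives, for any probability measure $\nu$ with $S[\nu]<\infty$,
\begin{equation}
S[\nu]-S[\rho]+\frac c2\big(g[\nu]-g[\rho]\big)=\int U\,d(\nu-\rho)+\frac12I(\nu-\rho).
\label{expand}
\end{equation}
For an equilibrium the first term on the right is nonnegative. The second is positive unless $\nu=\rho$, because $\sigma=\nu-\rho$ has zero mass and therefore
\begin{equation}
I(\sigma)=\sum_{k\ge1}\frac2k\,\sigma_k^2,\qquad \sigma_k=\int\cos k\theta\,d\sigma(x),\qquad x=\frac{1+\cos\theta}2 .
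\label{fourier}
\end{equation}
(For this classical formula, write $4|x-x'|=|1-e^{i(\theta+\theta')}|\,|1-e^{i(\theta-\theta')}|$, multiply both exponentials by $\lambda<1$ and expand the logarithms. The bound $|1-\lambda e^{i\alpha}|\ge\sqrt\lambda\,|1-e^{i\alpha}|$ justifies the limit $\lambda\to1$.) Thus \emph{an equilibrium is the unique minimizer of $S$ at its own value of $g$}, and for $c=0$ it is the unconstrained minimizer. It suffices to write down one equilibrium for each $g$.

\bigskip
\textit{The equilibrium density and its phase transitions} - We label the gas by its gap $(a,b)$, where $0\le a\le b\le1$. Set
\[
p=\frac{a+b-1}2,\qquad r=(1-a)(1-b),\qquad q=3p^2-r,
\]
and define, with principal square roots,
\begin{equation}
F=hw,\qquad h(z)=2z+2p+\frac q{1+z},\qquad w(z)=\sqrt{\frac{z-a}z}\,\sqrt{\frac{z-b}{z-1}} .
\label{F}
\end{equation}
Let $\tau$ be the residue of $F$ at $-1$ and, when $q\neq0$, let $c$ be its reciprocal:
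\begin{equation}
\tau=\frac1c=q\,w(-1)=q\sqrt{(1+a)(1+b)/2}.
\label{c}
\end{equation}
At infinity,
\begin{align*}
w^2&=1-2p/z+r(z^{-2}+z^{-3}+z^{-4}+\cdots),\\
h^2&=4z^2+8pz+4(p^2+q)+4q(p-1)/z+q(q+4-4p)/z^2+\cdots .
\end{align*}
The terms of order $z$ and $1$ cancel in the product, which is the reason for our choice of $p$ and $q$. So $F=2z+O(z^{-2})$. The coefficient of $z^{-3}$ in $F$ is a quarter of the coefficient of $z^{-2}$ in $F^2$, namely
\[
M=3p^2(1+p)^2-pq-\tfrac34q^2 .
\]

Now consider $H(z)=2cz+(1+z)^{-1}-cF(z)$. Its pole at $-1$ cancels, so it is analytic off $[0,a]\cup[b,1]$. It has at worst inverse square-root singularities, and $H\sim1/z$ at infinity. By Cauchy's formula $H(z)=\int\rho(x)\,dx/(z-x)$, where $\rho=-\pi^{-1}\operatorname{Im}H(x+i0)$ has mass one. Reading its second moment from the coefficient of $z^{-3}$, we get
\begin{equation}
\rho(x)=\frac c\pi\,h(x)\,|w(x)|\times\begin{cases}+1,&0<x<a,\\ 0,&a<x<b,\\ -1,&b<x<1,\end{cases}
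\qquad\qquad g[\rho]=2-2cM .
\label{rho}
\end{equation}
This density is in $L^{3/2}$, and $U'(x)=c\operatorname{Re}F(x+i0)$. Hence $U$ is constant on $[0,a]$ and on $[b,1]$. In the gap $0<w\le1$, and
\begin{equation}
U'=chw,\qquad U(b)-U(a)=c\,\Phi(a,b),\qquad \Phi(a,b)=\int_a^bhw\,dx .
\label{gap}
\end{equation}

To decide which gaps give equilibria we need two facts. Let $e$ stand for either $a$ or $b$. First, \emph{for $x\in[0,1]$, $h(x)$ is strictly increasing in each of $x$, $a$ and $b$}. Indeed $q\le\frac34$ and $p\ge-\frac12$, so
\[
\partial_xh=2-\frac q{(1+x)^2}>0,\qquad \partial_eh=1+\frac{p+e}{1+x}>0 .
\]
Second, combine this formula for $\partial_eh$ with $\partial_ew=-\frac{w}{2(z-e)}$ and $\frac{h(z)-h(e)}{z-e}=2-\frac q{(1+z)(1+e)}$. The result is
\begin{equation}
\partial_eF(z)=-\frac{(1+e)\,h(e)}2\,\frac{w(z)}{(1+z)(z-e)} .
\label{key}
\end{equation}
Taking in turn the residue at $-1$, the coefficient of $z^{-3}$, and the integral over the gap, we obtain
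\begin{equation}
\partial_e\tau=\tfrac12h(e)w(-1),\qquad
\partial_eM=K_e\,\partial_e\tau,\qquad
\partial_a\Phi=-J_a\,h(a),\qquad \partial_b\Phi=J_b\,h(b),
\label{three}
\end{equation}
where
\[
K_e=\frac{(1+e)(1+p-e)}{w(-1)},\qquad J_e=\frac{1+e}2\int_a^b\frac{w\,dx}{(1+x)|x-e|}>0 .
\]
The formulas for $\partial_e\Phi$ are used only when $a<b$ and $0<e<1$. Then $w(e)=0$, so there is no boundary term. We can now list the four phases.

\medskip
(I) \emph{Gap at the right wall.} Take $b=1$ and $0<a\le1$. Then $q=3a^2/4$, so $c>0$ and $h>0$. Thus $\rho\ge0$ and $U$ increases in the gap. This is an equilibrium.

\medskip
(II) \emph{No gap.} For $a=b$ we have $q=2a^2-a-\frac14$ and $M=\tau/\sqrt2+9/64$, and \eqref{rho} becomes
\begin{equation}
\rho(x)=\frac{1}{\pi\sqrt{x(1-x)}}\Big[\frac{\sqrt2}{1+x}+\frac c4(1+4x-8x^2)\Big],\qquad g=\bar g-\frac9{32}\,c .
\label{full}
\end{equation}
The bracket equals $c(a-x)h(x)$, and $4(1+a)h(a)=24a^2+8a-5$. So on the diagonal $h(a)$ has the sign of $a-a_*$, where $a_*=(\sqrt{34}-2)/12$. The density is therefore nonnegative in the following two cases:
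\[
a=b=1:\quad c=\frac{2\sqrt2}3,\ \ g=g_1;\qquad\qquad
a=b=a_*:\quad c=-\frac{216\sqrt2}{5+17\sqrt{34}},\ \ g=g_2 .
\]
In both cases $U$ is constant on all of $[0,1]$. Since $U$ is affine in $(\rho,c)$, every convex combination of these two pairs is an equilibrium. These combinations form phase II. They obey \eqref{full}, which is affine in $c$, and they include the case $c=0$, $g=\bar g$.

\medskip
(III) \emph{Interior gap.} Fix $0\le a<a_*$ and raise $b$ from $a$ to $1$. The number $h(b)$ starts negative and strictly increases. By \eqref{three}, $\Phi(a,b)$ first falls from $0$ and then rises, ending at $\Phi(a,1)>0$. So it has a unique zero $b=\beta(a)$ in $(a,1)$, at which it changes sign. At this zero $h$ must change sign in the gap:
\begin{equation}
h(a)<0<h(b).
\label{signs}
\end{equation}
The function $\Phi$ is continuous, and the substitution $x=a+(b-a)t$ shows that it is analytic for $0<a<b<1$. By \eqref{three}, \eqref{signs} and the implicit function theorem, $\beta$ is analytic on $(0,a_*)$ with $\beta'<0$. As $a\to0$, the sign change of $\Phi$ gives $\beta(a)\to b_*:=\beta(0)$. As $a\to a_*$, the inequality $h(a)<0$ and the monotonicity of $h$ in $b$ force $\beta(a)\to a_*$. Phase III is this arc, run from $(a_*,a_*)$ to $(0,b_*)$.

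On the arc $q<0$, and hence $c<0$. If $p>0$, this is because $h$ has a zero in $[0,1]$. If $p\le0$, it follows from $3p^2\le\frac34(1-a-b)<r$. So \eqref{signs} gives $\rho\ge0$. By \eqref{gap}, $U$ rises and then falls in the gap, and $U(a)=U(b)$. This is an equilibrium.

\medskip
(IV) \emph{Gap at the left wall.} Take $a=0$ and $b_*\le b<1$. Then $q=-(1-b)(1+3b)/4<0$ and $h(b)>0$, so $\rho\ge0$. In the gap $U'$ can change sign only from $+$ to $-$, and $U(0)\ge U(b)$ because $\Phi(0,b)\ge0$. This too is an equilibrium.

For $a=0$ a primitive of $-F$ in the gap is
\[
\Big(x+\frac{1+b}2\Big)\sqrt{(b-x)(1-x)}+q\sqrt{2(1+b)}\,\operatorname{artanh}\frac{w(x)}{w(-1)} .
\]
Hence $b_*$ is the unique root in $(0,1)$ of the first equation below, and phase IV starts at $g_3=2-2cM$:
\begin{equation}
\operatorname{artanh}\sqrt{\frac{2b_*}{1+b_*}}=\frac{\sqrt{2b_*(1+b_*)}}{(1-b_*)(1+3b_*)},\qquad
g_3=2-\frac{\sqrt2\,(1-b_*)(15b_*^2+18b_*-1)}{8(1+3b_*)\sqrt{1+b_*}} .
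\label{g3}
\end{equation}
Numerically $b_*\simeq0.6463$ and $g_3\simeq1.7198$.

\medskip
\emph{The path covers each $g$ once.} Phases I--IV form a path along which $c$ and $g$ are continuous. On II, $g$ increases linearly from $g_1$ to $g_2$. On I, III and IV, use the parameters $a$, $-a$ and $b$ respectively, and denote derivatives by a dot. In the interior of these arcs each moving end satisfies $h(e)\dot e>0$. So $\dot\tau>0$ by \eqref{three}, and $\dot c<0$.

Apply \eqref{expand} to two nearby equilibria in both orders and add. This gives $-\frac12\Delta c\,\Delta g\ge I(\Delta\rho)$. Dividing by the squared increment of the parameter and using \eqref{fourier}, we get
\[
-\tfrac12\,\dot c\,\dot g\ \ge\ \tfrac2k\,\dot\rho_k^{\,2}\qquad\text{for every }k\ge1 .
\]
If all the $\dot\rho_k$ vanished, every moment of $\rho$ would be stationary and $\dot H$ would vanish identically. But by \eqref{key}, $\dot H$ is unbounded near a moving end. Therefore $\dot g>0$. The same argument, with one-sided increments, applies to IV at $b=b_*$.

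At the two ends of the path the support shrinks to $\{0\}$ and to $\{1\}$, so $g$ increases from $0$ to $2$. This supplies all the minimizers $\rho_g$. It also shows that $c(g)$ is continuous, and analytic away from $g_1<g_2<g_3$.

\medskip
\emph{The rate function.} By \eqref{expand}, $\R(g')-\R(g)\ge-\frac12c(g)(g'-g)$. Exchanging $g$ and $g'$ and using the continuity of $c$ gives $\R'=-c/2$, which is the identity of \cite{CFV,GT}. This proves \eqref{main}. The middle line of \eqref{regimes} now follows from \eqref{full}. In phase I, as $a\to0$,
\[
c=\frac4{3a^2\sqrt{1+a}},\qquad g=2-\frac{16+8a-5a^2}{8\sqrt{1+a}}=\frac38a^2+O(a^3),
\]
so $\R'=-1/(4g)+O(g^{-1/2})$. In phase IV, as $\eta=1-b\to0$, we have $\tau=-\eta+O(\eta^2)$ and $M=-\eta^2/2+O(\eta^3)$. So $2-g=\eta+O(\eta^2)$ and $\R'=1/(2(2-g))+O(1)$. Integration gives the two tails.

\medskip
\emph{The transitions are weak.} Since $g=2-2M/\tau$, we compare the slopes $dM/d\tau$ on the two sides of each junction. By \eqref{three}, with $\dot\Phi=0$ on III and $M=\tau/\sqrt2+9/64$ on II, the slopes on I--IV are
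\[
K_a,\qquad \frac1{\sqrt2},\qquad \frac{J_bK_a+J_aK_b}{J_a+J_b},\qquad K_b .
\]
They match at $g_1$ and $g_2$, because $K_a=K_b=1/\sqrt2$ when $a=b$. They also match at $g_3$: as $a\to0$, $J_b$ stays bounded, while $J_a\to\infty$ by Fatou's lemma. Thus $dg/dc$ is continuous at each junction. It is nonzero there, as we see from the side of II or IV. Hence $c(g)$ is $C^1$ and $\R$ is $C^2$.

\medskip
\emph{The transitions are singular points.} For any $g$, let $\tilde\rho_g$ be the possibly signed density \eqref{full}. It has mass one and constant $U$, and $S[\tilde\rho_g]$ is a polynomial in $g$. The identities \eqref{expand} and \eqref{fourier} do not require $\rho\ge0$, so
\[
\R(g)=\tfrac89(g-\bar g)^2+\tfrac12I(\rho_g-\tilde\rho_g).
\]
The last term vanishes on $[g_1,g_2]$. It is positive elsewhere, since $\rho_g$ then has a gap and $\tilde\rho_g$ has none. So $\R$ is not analytic at $g_1$ or $g_2$.

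For $a=0$ and $b$ on either side of $b_*$ and close to it, \eqref{rho} is still a probability density, because $h(b)>0$. Its action is analytic in $b$, by the substitution $x=b+(1-b)t$. Since $\dot g>0$ at $b_*$, this action is also analytic in $g$. It equals $S[\rho_g]$ for $g\ge g_3$. For $g<g_3$ it is strictly larger, because the unique minimizer occupies two intervals. So $\R$ is not analytic at $g_3$. This completes the proof of the theorem.

\medskip
\emph{Comparison with Ref.~\cite{DMTV}.} In phases I, II and IV our formulas coincide with those of \cite{DMTV}, with $C_1=c$. The two-interval density of that paper is \eqref{rho}, with $(L_2,L_3)=(a,b)$, subject to
\[
5-2a-6b-3a^2-6ab-15b^2=0 .
\]
The left side equals $-4(1+b)h(b)$, so the condition imposed there is $h(b)=0$ in place of $\Phi=0$. It makes $h$ negative throughout the gap, so $\Phi<0$ and the two intervals have different chemical potentials. Such a gap is not on our path, and by uniqueness the density is not the minimizer. Likewise, the value $1.64939\ldots$ comes from the minimum of $\Phi(0,b)$ rather than its zero. It marks the point where the density of phase IV ceases to be nonnegative. As $g$ decreases, charge has already begun to collect at the left wall at $g_3$. The birth of an interval at a hard wall is studied for other rational fields in \cite{OS}.

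\bigskip
\textit{Summary} - For the ensemble \eqref{model}, the large deviation law of the Andreev conductance holds for the probability density at every $g\in(0,2)$. The function \eqref{F} gives the three phases with a gap, and the Gaussian phase is the line segment joining the two points where the gap closes. The identity \eqref{key} determines the intermediate phase, including its corrected end point, and shows that $\R''$ is continuous at all three transitions. The case of broken time-reversal symmetry, raised in \cite{DMTV}, is not treated here.

\end{document}
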